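# The Optimal Order of Entropy Growth in Unnormalized Self-Attention Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimin et al. (2025) showed that identity-weight unnormalized self-attention on the sphere $\mathcal S^{d-1}$ produces relative entropy at a rate of at least $d-1$ times its excess interaction energy. We determine how far this bound can be improved for the attention kernel at inverse temperature $\beta$. After a waiting time, the factor $d-1$ can be replaced by a universal multiple of $d+\beta$. This order is optimal for all $d\ge2$ and $\beta>0$, and our waiting time has optimal order when $\beta/d$ is large. In fixed dimension, we also find the sharp constant as the energy becomes large relative to that of the uniform measure. It is attained asymptotically by tokens that collapse onto an equator. The main tool is a dimension-free inequality between energy, entropy production and energy production.

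## 1. Introduction

A deep stack of attention layers can be modeled as a flow on probability measures (Sander et al., 2022; Geshkovski et al., 2025). Zimin et al. (2025) use this view to learn Gaussian mixtures, choosing the flow time according to the amount of clustering required. Their theoretical support is an entropy inequality, valid for every positive semi-definite kernel on the sphere. They observe that it cannot be improved in general because of the Kuramoto model (Benedetto et al., 2015).

That example has inverse temperature $\beta=0$. Several clusters persist for long times when $\beta$ is large (Geshkovski et al., 2024), and there the inequality leaves a wide gap. A small perturbation of the uniform measure can produce entropy at a rate of order $d$ times its excess energy. For a point mass and $\beta\gg d$, the factor has order $d\beta$. Which rate can a trajectory sustain?

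The earlier results we know do not answer this question. Chen et al. (2025) prove exponential convergence to a point mass for small $\beta$, under assumptions on the initial density. For large $\beta$, Bruno et al. (2025) describe a backward diffusion phase through a consistency estimate. Kachaiev et al. (2026, Proposition 10) show that non-uniform stationary measures are supported on null sets, a qualitative statement that gives no rate. Pendharkar (2026) studies the entropy of the attention weights, which is a different quantity.

We show that the smallest sustainable factor has order $d+\beta$. The reason is that a stationary measure cannot store its excess energy in slow variations of density alone. It must also vary on the scale of the attention window. All our results concern the idealized flow, and we make no claim about the estimation error of trained transformers.

## 2. Entropy production in self-attention dynamics

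Let $d\ge2$, $\beta>0$ and $K(z)=e^{\beta z}/\beta$. Let $\sigma$ be the uniform probability measure on $\mathcal S^{d-1}$. With identity query, key and value matrices, the unnormalized self-attention flow transports the token distribution $\mu_t$ by

$$\dot x(t)=\nabla u_{\mu_t}(x(t)),\qquad u_\mu(x)=\int K(\langle x,y\rangle)\,d\mu(y).\tag{1}$$

Define the energy, excess energy and relative entropy by

$$E[\mu]=\frac12\int u_\mu\,d\mu,\qquad G[\mu]=E[\mu]-E[\sigma],\qquad H(\mu)=\int\log\frac{d\mu}{d\sigma}\,d\mu .$$

If $H(\mu_0)<\infty$, then along (1),

$$\partial_tH(\mu_t)=D[\mu_t],\qquad \partial_tE[\mu_t]=I[\mu_t],$$

where

$$D[\mu]=-\int\Delta u_\mu\,d\mu,\qquad I[\mu]=\int|\nabla u_\mu|^2\,d\mu .$$

We call $\mu$ *stationary* if $I[\mu]=0$. The softmax-normalized flow has the same stationary measures.

Let $\mu^{(\ell)}$ be the component of $\mu$ in the spherical harmonics of degree $\ell$. Let $k_\ell>0$ be the corresponding eigenvalue of $K$, and put $\lambda_\ell=\ell(\ell+d-2)$. Then

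$$2G[\mu]=\sum_{\ell\ge1}k_\ell\|\mu^{(\ell)}\|_2^2,\qquad D[\mu]=\sum_{\ell\ge1}\lambda_\ell k_\ell\|\mu^{(\ell)}\|_2^2,$$

so that

$$D[\mu]\ge2(d-1)\,G[\mu].\tag{2}$$

This is the inequality of Zimin et al. (2025), with two adjustments. They state it without the factor $2$, and their definition of entropy has the opposite sign. The quantity that grows is $H$.

Equality holds in (2) whenever the density of $\mu$ is affine, so no better constant is valid for all measures. Our main result shows that a measure can come close to equality at large $\beta/d$ only if its energy is rising quickly.

**Theorem 2.1.** *There is a universal constant $C_0\ge1$ such that, for all $d\ge2$, all $\beta>0$ and every probability measure $\mu$ on $\mathcal S^{d-1}$,*

$$G[\mu]\le C_0\left(\frac{D[\mu]}{d+\beta}+\frac{I[\mu]}{d\,E[\sigma]}\right).$$

*In particular, every stationary measure satisfies $D[\mu]\ge(d+\beta)G[\mu]/C_0$.*

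**Corollary 2.2.** *Let $\mu_0\ne\sigma$ satisfy $H(\mu_0)<\infty$. Along (1), for all $T\ge0$,*

$$H(\mu_T)-H(\mu_0)\ge\frac{d+\beta}{C_0}\,G[\mu_0]\,(T-T_*),\qquad T_*=\frac{C_0\log(1+\beta/d)}{d\,E[\sigma]}.$$

*Moreover, $\liminf_{t\to\infty}\partial_tH(\mu_t)\ge\frac{d+\beta}{C_0}\lim_{t\to\infty}G[\mu_t]$.*

The proofs are in Appendix A. We write the smoothed attention force as the gradient of a nonnegative pressure plus the divergence of a stress. The stress is controlled by the entropy production. If the force and the stress are both small, the pressure is nearly constant, and this forces the excess energy to be small.

## 3. Counting collapsed directions

The ratio $D/(2\beta E)$ has a geometric meaning. It equals $d-1$ for a point mass. For the uniform measure on a great subsphere of codimension $j$, it tends to $j$ as $\beta\to\infty$; see Appendix C. It therefore counts the directions in which tokens have collapsed. At high energy, stationarity forces this count to be nearly one or more.

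**Theorem 3.1.** *For every $d\ge2$ and $\varepsilon>0$, there is $M=M(d,\varepsilon)$ with the following property. For every $\beta>0$, each stationary measure with $E[\mu]\ge M E[\sigma]$ satisfies*

$$D[\mu]\ge(2-\varepsilon)\,\beta E[\mu].$$

*Consequently, if $H(\mu_0)<\infty$ and $E[\mu_0]\ge ME[\sigma]$, then*

$$\liminf_{t\to\infty}\partial_tH(\mu_t)\ge(2-\varepsilon)\beta E[\mu_0].$$

The proof is in Appendix B. The energy condition holds for a mixture of a bounded number of spherical heat kernels once their variance is small and $\beta$ is large. This is a spherical version of the high-SNR inputs of Zimin et al. (2025).

## 4. Flows with slow entropy growth

Two examples show that these results are optimal.

**Proposition 4.1.** *Let $d\ge2$ and $\beta>0$.*

*(a) There is a smooth density $\mu_0\ne\sigma$ whose flow converges weakly to the uniform measure on an equator and satisfies, for all $t\ge0$,*

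$$\partial_tH(\mu_t)\le\min\big\{6(d+\beta)G[\mu_0],\ 2\beta E[\mu_0]\big\}.$$

*For fixed $d$, these densities can be chosen so that $E[\mu_0]/E[\sigma]\to\infty$ as $\beta\to\infty$.*

*(b) If $\beta\ge d$, there is a smooth density $\mu_0\ne\sigma$ such that*

$$\partial_tH(\mu_t)\le2\sqrt{d\beta}\;G[\mu_0]\qquad\text{for }0\le t\le\frac{\log(\beta/d)}{8d\,E[\sigma]}.$$

Part (a) matches both the order in Corollary 2.2 and the constant in Theorem 3.1. For $d\ge3$ its limit has no atoms, so even the improved entropy growth does not imply that point clusters form. Part (b) shows that when $\beta/d$ is large, any bound with a rate of order $d+\beta$ needs a waiting time of order $T_*$, including the logarithm.

| Regime | Best factor multiplying $G$ | Matching example |
|---|---|---|
| Every time, all $d,\beta$ | $2(d-1)$ | affine density |
| Long times, all $d,\beta$ | $\Theta(d+\beta)$ | equatorial band |
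| Long times, fixed $d$, $E[\mu_0]/E[\sigma]\to\infty$ | $(2+o(1))\beta$ | equatorial band |

*Table 1.* Guaranteed entropy production along (1).

The table might suggest that, for large $\beta$, the equator minimizes $D/G$ among all non-uniform stationary measures. For $d\ge3$ it does not. A small empty cap surrounded by a thin shell of tokens does better.

**Proposition 4.2.** *Let $d\ge3$ and $\varepsilon>0$. For all sufficiently large $\beta$, there is a stationary measure $\mu\ne\sigma$ with*

$$D[\mu]\le\left(\frac{2d-2}{2d-3}+\varepsilon\right)\beta\,G[\mu].$$

Both propositions are proved in Appendix C.

## 5. Conclusion

For identity-weight unnormalized attention, the guaranteed long-time entropy rate has order $(d+\beta)G$. When $\beta\gg d$, this exceeds the previous bound by a factor of order $\beta/d$. It is still a factor of order $d$ below the rate per unit of excess energy of a point cluster, because the flow may collapse only one direction.

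Two questions remain open. The first is whether $(2d-2)/(2d-3)$ is the sharp constant for stationary measures as $\beta\to\infty$. The second is whether $M$ in Theorem 3.1 can be chosen independently of $d$.

## A. Proof of Theorem 2.1

Put $n=d-1$ and $P_t=e^{t\Delta}$. Densities, $L^p$ norms and unmarked integrals are taken with respect to $\sigma$. Arrays carry the Euclidean norm. In this appendix, $C$ denotes a universal constant.

We differentiate along the rotation fields $\Omega_\alpha=x_a\partial_b-x_b\partial_a$, where $\alpha=(a,b)$ and $a<b$. Write $\nabla h=(\Omega_\alpha h)_\alpha$ and $\nabla^2h=(\Omega_\alpha\Omega_\gamma h)_{\alpha,\gamma}$. Then $\nabla h\cdot\nabla g$ is the usual inner product of spherical gradients. The $\Omega_\alpha$ are skew-adjoint, satisfy $\Delta=\sum_\alpha\Omega_\alpha^2$, and commute with $\Delta$ and $P_t$. Together with the spectral gap, this gives

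$$\|\nabla^2\psi\|_2=\|\Delta\psi\|_2,\qquad \sqrt n\,\|\nabla\psi\|_2\le\|\Delta\psi\|_2.\tag{3}$$

For a matrix field $R$, put $(\nabla\cdot R)_\gamma=\sum_\alpha\Omega_\alpha R_{\alpha\gamma}$.

### A.1. Recovering the pressure from the stress

The next lemma uses a vector-valued form of partial balayage (Gustafsson & Sakai, 1994). We take from Ouyang et al. (2026) the idea of using an obstacle problem in place of Calderón–Zygmund cubes to avoid dimensional constants.

**Lemma A.1.** *Let $\mathcal A=\nabla^2$ or $\mathcal A=2^{-1/2}(\nabla^2,\sqrt n\,\nabla)$. Let $p,R_1,R_2\in L^2$, with $p\ge0$, $c=\int p>0$ and $\|R_1\|_1\le r$. Suppose that for all smooth $\psi$,*

$$\int p\,\Delta\psi=\int(R_1+R_2)\cdot\mathcal A\psi .$$

*(i) We have $\|\sqrt p-\sqrt c\|_2^2\le5r+2\|R_2\|_2^2/c$.*

*(ii) If $R_2=0$ and $c=1$, then for every measurable set $S$ and every $\lambda>r$,*

$$\int_Sp\le v+\sqrt{\lambda rv},\qquad v=\sigma(S)+r/\lambda .$$

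*Proof.* Fix $\lambda>r$ and minimize

$$\tfrac12\|\nabla U\|_2^2+\lambda\|U\|_1-\int R_1\cdot U$$

over array-valued $U$ in the Sobolev space $W^{1,2}$. The functional is convex and continuous. It is coercive, because $\|U\|_1\ge|\int U|$ and $\int R_1\cdot U\le r|\int U|+\|R_1\|_2\|\nabla U\|_2$. A minimizer satisfies

$$R_1=W-\Delta U,\qquad |W|\le\lambda,\qquad W=\lambda U/|U|\ \text{ on }O:=\{U\ne0\}.$$

By elliptic regularity, $U\in W^{2,2}$. Its first and second derivatives therefore vanish almost everywhere off $O$, and $W=R_1$ there.

Test the equation against $U/\sqrt{|U|^2+\delta}$. This is the gradient of a convex function of $U$, so the term $-\Delta U$ contributes a nonnegative amount. Letting $\delta\to0$ gives $\lambda\sigma(O)\le\int_O|R_1|$. Hence

$$\sigma(O)\le r/\lambda,\qquad\|W\|_1\le r,\qquad\|W\|_2^2\le\lambda r .$$

By (3), there is a mean-zero function $h$ with $\int h\,\Delta\psi=\int(W+R_2)\cdot\mathcal A\psi$ for all smooth $\psi$, and $\|h\|_2\le\sqrt{\lambda r}+\|R_2\|_2$. Since $\mathcal A$ commutes with $\Delta$, we have $p-c=h-\mathcal A^*U$. Both $p-c$ and $h$ have mean zero, so

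$$p-c=h\ \text{ a.e. off }O,\qquad\int_O(p-c)=\int_Oh.\tag{4}$$

For (ii), use (4) to write $\int_{S\cup O}p=\sigma(S\cup O)+\int_{S\cup O}h$, and apply Cauchy–Schwarz.

For (i), the left side is at most $2c$, so we may assume $r<c$ and take $\lambda=c$. Off $O$, we have $(\sqrt p-\sqrt c)^2\le h^2/c$. On $O$,

$$\int_O(\sqrt p-\sqrt c)^2\le\int_O(p+c)=\int_O(h+2c)\le\int_O\Big(\frac{h^2}c+\frac{9c}4\Big).$$

The total is at most $\|h\|_2^2/c+9r/4\le5r+2\|R_2\|_2^2/c$. ∎

### A.2. Attention as a mixture of heat kernels

The representation below is due to Hartman & Watson (1974). We also need a tail bound.

**Lemma A.2.** *There is a probability measure $\eta$ on $(0,\infty)$, depending only on $d$ and $\beta$, such that*

$$\frac{u_\mu}{2E[\sigma]}=\int P_{2\tau}\mu\;\eta(d\tau),\qquad \eta\big((1/\beta,\infty)\big)\le\frac{6n}\beta .$$

*Proof.* Let $X$ be Brownian motion in $\mathbb R^d$, started at $\sqrt\beta\,x$ and conditioned on $|X_1|=\sqrt\beta$. Then $Y=X_1/\sqrt\beta$ has density $K(\langle x,\cdot\rangle)/(2E[\sigma])$.

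By the skew-product decomposition (Itô & McKean, 1965), the direction of $X$ is a spherical Brownian motion, independent of $|X|$, run with the clock $\int|X_t|^{-2}dt$. Given $|X|$, the law of $Y$ is thus $P_{2\tau}\delta_x$, where $\tau=\frac14\int_0^1|X_t|^{-2}dt$. Let $\eta$ be the law of $\tau$.

Put $z=\langle x,Y\rangle$. Integrating the identity

$$\Delta e^{\beta z}=\big(\beta^2(1-z^2)-n\beta z\big)e^{\beta z}\tag{5}$$

over the sphere gives $\mathbb E(1-z^2)\le n/\beta$. Therefore $\mathbb P(|z|<3/4)\le16n/(7\beta)$. By reflection, $\mathbb P(z\le-3/4)\le e^{-3\beta/2}$.

Given $Y$, the process $\langle X_t,x\rangle-\sqrt\beta(1-t+tz)$ is a standard Brownian bridge. It goes below $-\sqrt\beta/4$ with probability $e^{-\beta/8}$. Outside these three events, $|X_t|\ge\sqrt\beta/2$ for all $t$, and so $\tau\le1/\beta$. The three probabilities sum to at most $6n/\beta$. ∎

### A.3. The stress of one heat kernel

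Fix $\mu$, put $s=1/\beta$, and define

$$f_t=P_t\mu,\qquad D_t=\|\nabla f_t\|_2^2,\qquad B_t=\|f_{t\wedge s}-1\|_2+\sqrt{sD_t}.$$

Both $D_t$ and $B_t$ are nonincreasing. For $\tau>0$ and $0\le t\le\tau$, set

$$g_t=f_{2\tau-t},\qquad\rho_t=f_tg_t,\qquad b_t=\nabla\log g_t,$$

with $f_0=\mu$. The curve $\rho_t$ is half of a Schrödinger bridge and has constant mass. The estimates on its drift $b_t$ below follow standard arguments (Föllmer, 1985; Léonard, 2014; Bakry et al., 2014).

**Lemma A.3.**

*(a) For $t\le\tau$, we have $\int\rho_t|b_t|^2\le D_\tau$. Also, $\int_0^\tau\!\int\rho_t|\nabla b_t|^2\,dt\le D_\tau$.*

*(b) If $\tau\le s$, then*

$$\nabla P_{2s-\tau}(f_\tau^2)=2P_{2s}(\mu\nabla f_{2\tau})-4\,\nabla\cdot\!\int_0^\tau P_{2s-t}\big(\rho_t(\nabla b_t+b_t\otimes b_t)\big)\,dt .$$

*(c) If $t\le\tau\wedge s$, then $\big\|(\sqrt{P_{2s-t}\rho_t}-1)_+\big\|_2\le B_\tau$.*

*Proof.* (a) Both $g$ and $\nabla g$ are annihilated by $\partial_t+\Delta$. It follows that

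$$(\partial_t+\Delta)\frac{|\nabla g|^2}g=2g|\nabla b|^2,\qquad\text{hence}\qquad\frac d{dt}\int\rho_t|b_t|^2=2\int\rho_t|\nabla b_t|^2 .$$

Since $\int\rho_\tau|b_\tau|^2=D_\tau$, both bounds follow.

(b) If $(\partial_t+\Delta)\phi=0$, the product rule gives

$$\partial_t(f\phi)=\Delta(f\phi)-2\nabla\cdot(f\nabla\phi).\tag{6}$$

Taking $\phi=\nabla g$, we obtain

$$\frac d{dt}P_{2s-t}(f_t\nabla g_t)=-2\nabla\cdot P_{2s-t}(f_t\nabla^2g_t).$$

Integrate over $[0,\tau]$, using $f_t\nabla^2g_t=\rho_t(\nabla b_t+b_t\otimes b_t)$ and $2f_\tau\nabla g_\tau=\nabla(f_\tau^2)$.

(c) Put $\theta=\tau\wedge s$. By continuity we may assume $t>0$. Equation (6) with $\phi=g$ reads $\partial_t\rho=\Delta\rho-2\nabla\cdot(\rho b)$. For $t\le a\le\theta$, let $L_a=\log(\rho_a/P_{a-t}\rho_t)$. Then

$$\frac d{da}\int\rho_aL_a=\int\rho_a\big(2b_a\cdot\nabla L_a-|\nabla L_a|^2\big)\le\int\rho_a|b_a|^2\le D_\tau .$$

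For measures of equal mass, relative entropy dominates squared Hellinger distance and contracts under Markov operators. Thus

$$\big\|\sqrt{P_{2s-t}\rho_t}-\sqrt{P_{2s-\theta}\rho_\theta}\big\|_2\le\sqrt{sD_\tau}.$$

Minkowski's inequality gives

$$\sqrt{P_{2s-\theta}\rho_\theta}\le1+\big(P_{2s-\theta}[(\sqrt{\rho_\theta}-1)_+^2]\big)^{1/2}.$$

The last term has $L^2$ norm $\|(\sqrt{\rho_\theta}-1)_+\|_2$. This is at most $\|f_\theta-1\|_2$, because $\sqrt{\rho_\theta}\le(f_\theta+f_{2\tau-\theta})/2$ and $2\tau-\theta\ge\theta$. ∎

### A.4. Completing the proof

If $\beta\le12n$, the theorem follows from (2). Assume $\beta>12n$.

Write $\eta=\eta_0+\eta_1$, where $\eta_0$ is the restriction to $(0,s]$. By Lemma A.2, $\eta_1$ has mass at most $6ns$, and $\eta_0$ has mass $m\ge1/2$. Set $\bar u=u_\mu/(2E[\sigma])$ and

$$V=\frac{G[\mu]}{E[\sigma]}=\int\|f_\tau-1\|_2^2\,d\eta,\qquad \bar D=\frac{D[\mu]}{2E[\sigma]}=\int D_\tau\,d\eta,\qquad\bar I=\int|\nabla\bar u|^2d\mu .$$

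Derivatives commute with the $\eta$-integral because $\int e^{-2\tau\lambda_\ell}d\eta=k_\ell/k_0$ decays faster than any power of $\ell$. It suffices to show that

$$V\le C\delta,\qquad\text{where }\delta=s\bar D+\bar I/n .$$

Put $B^2=\int B_\tau^2\,d\eta_0$, so that $B^2\le2(V+\delta)$. By monotonicity, $B_\tau\le\sqrt2\,B$ for $\tau\ge s$.

**Step 1: the balance of forces.** Define the pressure

$$p=\int P_{2s-\tau}(f_\tau^2)\,d\eta_0 .$$

Its mean $c$ is at least $m$. Integrating Lemma A.3(b) against $\eta_0$ gives

$$\nabla p=\nabla\cdot(R'+R'')+F'+F'',$$

where

$$R'=-4\int\!\!\int_0^\tau P_{2s-t}(\rho_t\,b_t\otimes b_t)\,dt\,d\eta_0,\qquad R''=-4\int\!\!\int_0^\tau P_{2s-t}(\rho_t\nabla b_t)\,dt\,d\eta_0,$$

$$F'=2P_{2s}(\mu\nabla\bar u),\qquad F''=-2\int P_{2s}(\rho_0b_0)\,d\eta_1 .$$

Here $\rho$ and $b$ depend on $\tau$. Each of these fields, and $p$, is $P_s$ applied to a finite measure, and so is smooth. Testing against $\nabla\psi$ yields

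$$\int p\,\Delta\psi=\int R\cdot\mathcal A\psi,\qquad R=\sqrt2\,\big(R'+R'',\ -(F'+F'')/\sqrt n\big),$$

with $\mathcal A=2^{-1/2}(\nabla^2,\sqrt n\,\nabla)$.

**Step 2: bounding the stress.** For a positive measure $\rho$, a field $X$ and a heat operator $P$, Cauchy–Schwarz gives

$$|P(\rho X)|\le w+(\sqrt{P\rho}-1)_+\,w,\qquad w=\sqrt{P(\rho|X|^2)} .\tag{7}$$

The first term has $L^2$ norm $\|X\|_{L^2(\rho)}$. The second has $L^1$ norm at most $\|(\sqrt{P\rho}-1)_+\|_2\,\|X\|_{L^2(\rho)}$. We treat the four fields in turn.

- By Lemma A.3(a), $\|R'\|_1\le4s\bar D$.
- For $R''$, Lemma A.3(a) gives $\int_0^\tau\|\nabla b_t\|_{L^2(\rho_t)}dt\le\sqrt{sD_\tau}$. By (7) and Lemma A.3(c), the $L^2$ part has norm at most $4\sqrt{s\bar D}$, and the $L^1$ part at most $4B\sqrt{s\bar D}$.
- For $F'/\sqrt n$, use $(\sqrt{f_{2s}}-1)_+\le|f_{2s}-1|$. The two norms are at most $2\sqrt{\bar I/n}$ and $2\sqrt2\,B\sqrt{\bar I/n}$.
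- For $F''/\sqrt n$, use $\|b_0\|_{L^2(\rho_0)}\le\sqrt{D_\tau}$ and $\int\sqrt{D_\tau}\,d\eta_1\le\sqrt{6ns\bar D}$. By Lemma A.3(c), the two norms are at most $2\sqrt{6s\bar D}$ and $2\sqrt2\,B\sqrt{6s\bar D}$.

Hence $|R|\le\phi_1+\phi_2$, where $\phi_i\ge0$, $\|\phi_1\|_1\le C(\delta+B\sqrt\delta)$ and $\|\phi_2\|_2\le C\sqrt\delta$. Put $R_i=R\,\phi_i/(\phi_1+\phi_2)$, with the value zero where the denominator vanishes. These fields are bounded, and Lemma A.1(i) gives

$$\|\sqrt p-\sqrt c\|_2^2\le C(\delta+B\sqrt\delta).\tag{8}$$

**Step 3: from pressure to energy.** For $\tau\le2s$,

$$\|f_\tau\|_2^2-\|f_{2s}\|_2^2=2\int_\tau^{2s}D_t\,dt\le4sD_\tau .$$

For $\tau>2s$ the left side is nonpositive. Therefore $V\le\|f_{2s}-1\|_2^2+4\delta$.

By Jensen's inequality, $p\ge mf_{2s}^2$, so

$$\|\sqrt p-\sqrt m\,f_{2s}\|_2^2\le\int(p-mf_{2s}^2)\le4\delta .$$

The constant closest to $f_{2s}$ in $L^2$ is $1$. Hence $m\|f_{2s}-1\|_2^2\le2\|\sqrt p-\sqrt c\|_2^2+8\delta$. Combining this with (8) gives

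$$V\le C\Big(\delta+\sqrt{\delta(V+\delta)}\Big).$$

Since $V$ is finite, $V\le C\delta$. ∎

### A.5. Proof of Corollary 2.2

Write $G_t=G[\mu_t]$, $\kappa=(d+\beta)/C_0$ and $t_0=C_0/(dE[\sigma])$. Theorem 2.1 says that $D[\mu_t]\ge\kappa(G_t-t_0\dot G_t)$. Since $D\ge0$ and $G_t\ge G_0>0$,

$$D[\mu_t]\ge\frac{G_0}{G_t}D[\mu_t]\ge\kappa G_0\Big(1-t_0\frac d{dt}\log G_t\Big).$$

Use this bound while $G_t\le(1+\beta/d)G_0$. At all later times, (2) gives $D[\mu_t]\ge(d+\beta)G_0\ge\kappa G_0$. Integrating proves the first claim.

The function $t\mapsto I[\mu_t]$ is integrable because $E$ is bounded. It is Lipschitz because it is the integral of a smooth function against $\mu_t^{\otimes3}$. Thus $I[\mu_t]\to0$, and Theorem 2.1 gives the second claim. ∎

## B. Proof of Theorem 3.1

The guiding principle is that a concentrated, divergence-free, positive stress must degenerate in some direction (Serre, 2018). We use Lemma A.1(ii) to make this precise. Constants may now depend on $d$.

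Suppose the first claim fails for some $\varepsilon\in(0,2)$. Then there is a sequence of pairs $(\beta,\mu)$ with $\mu$ stationary, such that

$$L:=\sqrt{E[\mu]/E[\sigma]}\to\infty,\qquad\frac{D[\mu]}{2\beta E[\mu]}<1-\frac\varepsilon2 .$$

Necessarily $\beta\to\infty$. Let $\pi$ be the symmetric probability measure $K(\langle x,y\rangle)\,d\mu(x)\,d\mu(y)/(2E[\mu])$, and let $\pi_1$ be its marginal. In this appendix, put $\Lambda=L^{1/(2n)}$ and $s=\Lambda/\beta$.

**Step 1: concentration.** Partition the sphere into the Voronoi cells of a maximal $\beta^{-1/2}$-separated set, and let $m_i$ be their $\mu$-masses. The kernel is proportional to $e^{-\beta|x-y|^2/2}$. Using $2m_im_j\le m_i^2+m_j^2$ and Gaussian decay, we get for each $k\ge0$

$$\iint(\sqrt\beta\,|x-y|)^ke^{-\beta|x-y|^2/2}\,d\mu\,d\mu\le C_k\sum_im_i^2 .$$

For $k=0$, the diagonal cells give a matching lower bound. Consequently

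$$\int|x-y|^k\,d\pi\le C_k\beta^{-k/2},\qquad L^2\asymp\beta^{n/2}\sum_im_i^2 .\tag{9}$$

These two estimates hold for any probability measure when $\beta\ge1$.

The cells with $m_i\le L\beta^{-n/2}$ have total $\pi_1$-mass at most $CL\beta^{-n/2}/\sum_i m_i^2\le C/L$. There are at most $\beta^{n/2}/L$ other cells. Let $S$ be their $\Lambda\beta^{-1/2}$-neighborhood, and put $p=P_{2s}\pi_1$. The mean squared displacement under $P_{2s}$ is at most $4ns$, so Markov's inequality gives

$$\int_Sp\to1,\qquad\text{while}\qquad\sigma(S)\le C\Lambda^n/L\to0.\tag{10}$$

**Step 2: using stationarity.** Let $\varphi$ be smooth with $|\nabla^2\varphi|\le1$. Put $\psi=P_s\varphi$ and $Q=\nabla^2\psi$. Then $|Q|\le1$. The heat semigroup gradient bound (Bakry et al., 2014) gives $\operatorname{Lip}Q\le Cs^{-1/2}=o(\sqrt\beta)$. All error terms below are uniform in $\varphi$.

Let $\xi=\nabla_x\langle x,y\rangle=x\wedge y$, so that $\nabla_xK=\beta K\xi$. Stationarity gives $\int\xi\cdot\nabla\psi(x)\,d\pi=0$. Since $\xi$ is antisymmetric in $(x,y)$,

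$$\int\xi\cdot\big(\nabla\psi(y)-\nabla\psi(x)\big)\,d\pi=0 .$$

By Taylor's formula, the integrand equals $(\xi\otimes\xi)\cdot Q(x)+o(\sqrt\beta)\,|x-y|^3$. With (9), this yields

$$\beta\int(\xi\otimes\xi)\cdot Q(x)\,d\pi=o(1).$$

Next, $\nabla_x^2K=\beta K\big(\beta\,\xi\otimes\xi+\nabla_x^2\langle x,y\rangle\big)$. In our notation, Bochner's formula reads

$$\nabla^2h\cdot\nabla^2\psi=\operatorname{Hess}h\cdot\operatorname{Hess}\psi+(n-1)\nabla h\cdot\nabla\psi .$$

It shows that $|\Delta\psi|\le\sqrt n$ and that

$$\nabla_x^2\langle x,y\rangle\cdot Q=-\langle x,y\rangle\Delta\psi+(n-1)\,\xi\cdot\nabla\psi .$$

Combining these facts with (9), we obtain

$$-\int\nabla^2u_\mu\cdot Q\,d\mu=2\beta E[\mu]\Big(\int\Delta\psi\,d\pi_1+o(1)\Big).\tag{11}$$

**Step 3: comparison with entropy production.** Write $K(\langle x,y\rangle)=\int_{\mathbb R^d}q_w(x)q_w(y)\,dw$, where $q_w(x)$ is a constant multiple of $e^{-\beta|w-x|^2}$. Rotation invariance gives $\nabla_xK=-\nabla_yK$, so

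$$-\nabla_x^2K=\int\nabla q_w(x)\otimes\nabla q_w(y)\,dw .$$

Put $a(w)=\int\nabla q_w\,d\mu$. Taking the trace shows that $D[\mu]=\int|a(w)|^2dw$.

Insert this representation on the left of (11), and replace $Q(x)$ by $Q(w/|w|)$. The result is

$$\int(a\otimes a)\cdot Q(w/|w|)\,dw\le D[\mu].$$

To bound the cost of the replacement, use

$$|\nabla q_w(x)|\le2\beta|w-x|\,q_w(x),\qquad|Q(x)-Q(w/|w|)|\le Cs^{-1/2}|w-x| .$$

As a function of $w$, the ratio $q_w(x)q_w(y)/K$ is the Gaussian density with mean $(x+y)/2$ and covariance $\mathrm{Id}/(4\beta)$. By (9), the cost is at most $CE[\mu]\,\beta^2s^{-1/2}\beta^{-3/2}=o(\beta E[\mu])$.

**Step 4: contradiction.** Put $r=1-\varepsilon/4$. By Steps 2 and 3, far enough along the sequence,

$$\int(P_s\pi_1)\,\Delta\varphi\le r\|\nabla^2\varphi\|_\infty\qquad\text{for all smooth }\varphi .$$

By the Hahn–Banach and Riesz theorems, the left side is the integral of $\nabla^2\varphi$ against a matrix-valued measure of total variation at most $r$. Applying $P_s$ to that measure gives a smooth field $R_1$ with

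$$\|R_1\|_1\le r,\qquad\int p\,\Delta\varphi=\int R_1\cdot\nabla^2\varphi .$$

Lemma A.1(ii) and (10) now give $1\le r/\lambda+r$ for every $\lambda>1$. This is false for large $\lambda$, which proves the first claim.

Finally, $I[\mu_t]\to0$ by Appendix A.5. Every weak limit point of the flow is therefore stationary and has energy at least $E[\mu_0]$. Since $D$ is weakly continuous, the second claim follows. ∎

## C. Proofs for Section 4

Let $Z_d(\beta)$ be the mean of $e^{\beta x_1}$ on $\mathcal S^{d-1}$. Then

$$Z_d(\beta)=\sum_{j\ge0}\frac{(\beta^2/4)^j}{j!\,(d/2)_j},\qquad Z_d(\beta)\sim Z_d'(\beta)\sim c_d\,e^\beta\beta^{-(d-1)/2}\quad(\beta\to\infty).$$

Consider the uniform measure on a great subsphere of codimension $j$. Its potential at distance $\theta$ from the subsphere is $Z_{d-j}(\beta\cos\theta)/\beta$. Thus $2\beta E=Z_{d-j}(\beta)$ and $D=jZ_{d-j}'(\beta)$, which gives the limit quoted in Section 3.

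### C.1. Proof of Proposition 4.1

**(a)** Let $\mu_*$ be uniform on $\{x_d=0\}$. Since $Z_{d-1}'<Z_{d-1}$, we have $D[\mu_*]<2\beta E[\mu_*]$. Also, $E[\mu_*]/E[\sigma]=Z_{d-1}/Z_d\to\infty$ as $\beta\to\infty$.

Let $a_j$ be the $j$th term in the series for $Z_{d-1}(\beta)$. Then

$$\beta D[\mu_*]=2\sum_jja_j,\qquad2\beta G[\mu_*]=\sum_ja_j(1-r_j),\qquad r_j=\prod_{i=0}^{j-1}\frac{n+2i}{n+2i+1}.$$

A telescoping product gives $r_j^2\le n/(n+2j)$, so $1-r_j\ge j/(n+2j)$.

Let $J\ge1$ have probabilities $w_j$ proportional to $ja_j$. We have $w_{j+1}/w_j=\beta^2/(2j(n+2j))$. Hence $\mathbb E(J-1)^2\le\beta^2/4$, and $\mathbb E(n+2J)\le d+1+\beta$. By Jensen's inequality,

$$\frac{4G[\mu_*]}{D[\mu_*]}\ge\mathbb E\frac1{n+2J}\ge\frac1{d+1+\beta}.$$

In particular, $D[\mu_*]<6(d+\beta)G[\mu_*]$.

Now consider probability measures that are invariant under $O(d-1)$ and under $x_d\mapsto-x_d$, and are supported at latitudes $|\theta|\le\theta_0$. As $\theta_0\to0$, their potentials converge to $u_{\mu_*}$ in $C^2$, uniformly over this class. These potentials are even functions of $\theta$, and $\partial_\theta^2u_{\mu_*}(0)=-D[\mu_*]<0$. For small $\theta_0$, every token in the band therefore satisfies

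$$\theta\dot\theta\le-\tfrac12D[\mu_*]\,\theta^2 .$$

The class is thus preserved by the flow, and each of its members converges to $\mu_*$. Both strict inequalities for $D[\mu_*]$ persist when $\theta_0$ is small, with $D$ evaluated at $\mu_t$ and $E,G$ at $\mu_0$. Any smooth density in the class is then an example.

**(b)** Let $\mu_0=(1+\epsilon Y)\sigma$, where $Y$ is a degree-one harmonic with $\|Y\|_2=1$. The linearization of the flow at $\sigma$ is $\partial_th=-\Delta u_{h\sigma}$. For fixed $d$ and $\beta$, smooth dependence on $\epsilon$ gives

$$\frac{d\mu_t}{d\sigma}=1+\epsilon e^{nk_1t}Y+O(\epsilon^2)$$

on bounded time intervals. As $\epsilon\to0$, it follows that $D[\mu_t]/G[\mu_0]\to2ne^{2nk_1t}$ uniformly on such intervals. Since $k_1\le k_0=2E[\sigma]$, this limit is at most $2n\sqrt{\beta/d}<2\sqrt{d\beta}$ on the stated interval. Take $\epsilon$ small. ∎

### C.2. Proof of Proposition 4.2

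Let $\theta$ now denote the distance from the north pole. Let $\sigma_r$ be uniform on $\{\theta=r\}$, and put $v(r)=\sigma(\theta<r)$. Write $\mathcal E=E/E[\sigma]$, viewed as a quadratic form on finite measures. We have

$$\mathcal E[\sigma_r]=e^{\beta\cos^2r}\,Z_{d-1}(\beta\sin^2r)/Z_d(\beta).$$

Fix $\kappa>0$. By the asymptotics of $Z_d$, there is a mass $m\asymp\beta^{-1/4}$ such that

$$\mathcal E[m\sigma_r]\to A(r_*):=\kappa(\sin r_*)^{1-n}\qquad\text{whenever }\beta\to\infty\text{ and }r\to r_* .$$

The limit is infinite at the poles, since $n\ge2$.

Minimize $\mathcal E$ over measures $\mu=m\sigma_r+(1-m)\nu$, where $r\in[0,\pi]$ and $\nu$ is an axially symmetric probability measure on $\{\theta\ge r\}$. A minimizer exists by compactness. Consider any sequence $\beta\to\infty$ along which $r\to r_*$ and $\nu\to\nu_*$ weakly.

**Energy.** Since $k_\ell/k_0\to1$ for each $\ell$, Fatou's lemma and Cauchy–Schwarz give

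$$\liminf\mathcal E[\nu]\ge\|\nu_*\|_2^2\ge\frac1{1-v(r_*)} .$$

The cross term between $m\sigma_r$ and $\nu$ is nonnegative. For a competitor with fixed $r$ and $\nu$ uniform on $\{\theta\ge r\}$, it is $O(m)$. Comparison shows that $r_*$ minimizes $\Phi=A+1/(1-v)$, that $\mathcal E[\mu]\to\Phi(r_*)$, and that $\mathcal E[\nu]\to\|\nu_*\|_2^2$.

**Stationarity.** By optimality in $\nu$, the potential $u_\mu$ attains its minimum over $\{\theta\ge r\}$ at every point of the support of $\nu$. This minimum equals $\int u_\mu\,d\nu=O(E[\sigma])$. On the shell $\{\theta=r\}$,

$$u_\mu/E[\sigma]\ge2\,\mathcal E[m\sigma_r]/m\to\infty .$$

For large $\beta$, the support of $\nu$ is thus a compact subset of $\{\theta>r\}$, and $\nabla u_\mu=0$ there. We may then vary $r$ in both directions with $\nu$ fixed. This gives $\nabla u_\mu=0$ on the shell, so $\mu$ is stationary.

**Entropy production.** The convergence $\mathcal E[\nu]\to\|\nu_*\|_2^2$ implies

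$$\lim_{N\to\infty}\ \limsup_{\beta\to\infty}\ \sum_{\ell>N}\frac{k_\ell}{k_0}\|\nu^{(\ell)}\|_2^2=0 .$$

We also have $|\Delta^2K|\le C\beta^2(1+\beta^2|x-y|^4)K$. By (9), this gives $\sum_\ell\lambda_\ell^2(k_\ell/k_0)\|\nu^{(\ell)}\|_2^2\le C\beta^2$. Cauchy–Schwarz then yields $D[\nu]=o(\beta E[\sigma])$.

By (5), $D[\sigma_r]/(2\beta E[\sigma_r])$ is the mean of $nz-\beta(1-z^2)$, with $z=\langle x,y\rangle$, under the law proportional to $K\,d\sigma_r\,d\sigma_r$. The shell has dimension $n-1$, so Laplace's method shows that this mean tends to $n-(n-1)=1$. Since $\sqrt D$ is a seminorm, $D[\mu]/(2\beta E[\sigma])\to A(r_*)$. Therefore

$$\frac{D[\mu]}{2\beta G[\mu]}\to\frac{A}{A+v/(1-v)}\bigg|_{r_*}.\tag{12}$$

Finally, let $\kappa\to0$. Then $\min\Phi\to1$, so all minimizers $r_*$ tend to $0$. The equation $\Phi'(r_*)=0$ reads

$$(n-1)A\cot r_*=v'/(1-v)^2 .$$

Since $rv'(r)/v(r)\to n$ as $r\to0$, we get $A/v\to n/(n-1)$. The right side of (12) thus tends to $n/(2n-1)=(d-1)/(2d-3)$. Choosing $\kappa$ small and then $\beta$ large proves the proposition. ∎
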